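# Trading Stability for Diversity: Approximating Lipschitz Institutional Objectives over Almost Stable Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Csáji and Sun showed that a sum of institutional objectives, such as violations of diversity quotas, can be minimized in polynomial time over the stable matchings of a many-to-one market. This determines one endpoint of the trade-off between stability and distributional goals. The rest of the trade-off can be very different, since a single blocking pair may remove every violation.

We approximate the whole trade-off for all objectives that change by at most $L$ when one student is added or removed. Let $E$ be the set of acceptable pairs. The *instability* of a matching is the least number of students and empty seats whose deletion makes it stable, and it is at most the number of blocking pairs. For every budget $B\ge1$, we compute in polynomial time a lottery over matchings with expected instability $O(\sqrt{B|E|})$. Its expected cost exceeds that of the best matching of instability at most $B$ by only $O(L\sqrt{B|E|})$.

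The algorithm rests on a structure theorem. Each institution has a list of $O(\sqrt{|E|/B})$ cohorts such that every matching of instability at most $B$ is within total distance $O(\sqrt{B|E|})$ of listed cohorts. Under the Unique Games Conjecture, the error of the algorithm is optimal up to a constant factor, even with two overlapping categories and students who list at most three institutions.

## 1 Introduction

A centralized admissions system is usually asked for two things. Its assignment should be stable in the sense of Gale and Shapley (1962), so that no student is denied a seat to which her priority entitles her. It should also give each institution a cohort of a desired composition, for instance one that meets quotas for overlapping groups or keeps siblings together. The two requests often conflict, and the designer has to decide how much of one to give up for the other.

Csáji and Sun (2026) treat the case in which no stability is given up. They use the fact that, across stable matchings, the cutoff of an institution determines its cohort. Any function of the cohort can then be written with edge weights and minimized in polynomial time. One of their aims is to measure what stability costs in distributional terms. Exactly stable matchings, however, can be a poor guide to what is available nearby.

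**Example 1.** There are institutions $1,\dots,n$ with one seat each and students $s_0,\dots,s_n$. Student $s_j$ lists $j$ and then $j+1$, omitting an institution that does not exist. Institution $j$ prefers $s_{j-1}$ to $s_j$, and its quota asks for one student whose index has the parity of $j$. The unique stable matching assigns $s_{j-1}$ to $j$ and violates all $n$ quotas. Assigning $s_j$ to $j$ meets every quota, and only the pair $(s_0,1)$ blocks.

This raises the following question: **if some exceptions to stability are allowed, how well can institutional objectives be optimized in polynomial time?** Earlier results are discouraging. Even for a matching that only has to avoid given pairs, the minimum number of blocking pairs is NP-hard to approximate within a factor $n^{1-\delta}$ (Cseh and Manlove, 2016). The structure used at exact stability is also lost, because a cutoff no longer determines a cohort. We show that this structure survives approximately, and we identify the additive error that can be achieved.

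### 1.1 Our contributions

We consider many-to-one markets with strict preferences and a set $E$ of acceptable pairs. Each institution has an objective that changes by at most $L$ when one student is added to or removed from its cohort. The objectives are otherwise arbitrary and are accessed only by evaluation. Let $\mathrm{OPT}(B)$ be the least total cost of a matching of instability at most $B$. This minimum covers all matchings with at most $B$ blocking pairs.

First, we prove a structure theorem for almost stable matchings (Theorem 1). For $B=\varepsilon|E|$, each institution has a list of $O(1/\sqrt\varepsilon)$ cohorts, and these lists describe every matching of instability at most $B$ up to a total error $O(\sqrt\varepsilon\,|E|)$. The lists can be computed in polynomial time and do not depend on the objectives. The bound on their length does not depend on the size of the market or on the capacities.

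Second, we approximate the trade-off for every budget $B\ge1$ (Theorem 3). In polynomial time we compute an explicit lottery over matchings with
$$\mathbb E[\text{instability}]=O\big(\sqrt{B|E|}\big),\qquad \mathbb E[\text{cost}]\le \mathrm{OPT}(B)+O\big(L\sqrt{B|E|}\big).$$
For nonnegative objectives and any fixed $\gamma>0$, a single matching achieves these bounds with a further factor $1+\gamma$ in the cost (Corollary 1). The guarantee also holds when the budget is spent on changing capacities and the matching must be exactly stable for the new capacities (Theorem 2). We know of no earlier guarantee of this kind, even for linear objectives in one-to-one markets.

Third, we show that the square root is necessary under the Unique Games Conjecture (Theorem 4). For every fixed $\varepsilon\le1/10$, it is NP-hard to distinguish markets in which all quotas can be met with $\varepsilon|E|$ blocking pairs from markets in which violation plus instability is always $\Omega(\sqrt\varepsilon\,|E|)$. The hard markets have two overlapping categories, lower quotas only, and student lists of length at most three.

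The guarantees are asymptotic, and we have not optimized the constants. With $n$ students and average list length $\Delta$, a budget of $\varepsilon n$ gives error $O(\sqrt{\varepsilon\Delta}\,n)$ for constant $L$, which is informative when $\varepsilon\Delta$ is small. Our bound on the output concerns its instability. It yields a bound of the same order on its blocking pairs when the lists on both sides have bounded length (Remark 1).

*Table 1: Optimization over stable and almost stable matchings.*

| Work | Departure from stability | Objective | Result |
|---|---|---|---|
| Irving et al. (1987) | none | linear | exact |
| Cheng et al. (2008); Csáji and Sun (2026) | none | any function of each cohort | exact |
| Cseh and Manlove (2016) | blocking pairs | avoid given pairs | inapproximable |
| Bobbio et al. (2022) | capacity changes | average rank | inapproximable |
| **This paper** | instability or capacity changes | any Lipschitz function of each cohort | expected additive error $O(\sqrt{B\lvert E\rvert})$ |

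### 1.2 Paper Structure

Section 2 discusses earlier work. Section 3 introduces the model and a linear relaxation. Section 4 proves the structure theorem, and Section 5 presents the algorithm. Section 6 proves the lower bound.

## 2 Related Work

Irving, Leather and Gusfield (1987) showed how to optimize linear objectives over stable matchings. Cheng, McDermid and Suzuki (2008) and Csáji and Sun (2026) treat objectives that depend on whole cohorts. Behind these results is the comparability theorem of Roth and Sotomayor (1989), by which the stable cohorts of an institution form a chain. Faenza, Foussoul and He (2025) characterize the problems over stable matchings that can be represented as minimum cuts over rotations. All of these methods work within the lattice of exactly stable matchings.

For almost stable matchings, optimization results are mainly negative. It is hard to approximate the least number of blocking pairs of a maximum matching (Biró, Manlove and Mittal, 2010), or of a matching with forbidden or forced pairs (Cseh and Manlove, 2016). The latter problem is polynomial when the number of blocking pairs is constant. Hardness is also known for perturbed preferences (Chen, Skowron and Sorge, 2019), for the number of blocking pairs per agent (Glitzner and Manlove, 2026), and for a budget of capacity changes (Bobbio et al., 2022). Bertsimas and Gao (2025) study computationally what a budget of blocking pairs can achieve.

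Positive results on relaxed stability use other benchmarks. Floréen et al. (2010) quickly find some almost stable matching. Nguyen and Vohra (2019) meet proportionality constraints approximately, under a notion of stability adapted to those constraints. Fernandez Abad, Klumper and Schäfer (2026) give welfare guarantees for a cardinal relaxation of stability.

Several of our tools have precedents. Cutoffs are used as in Azevedo and Leshno (2016). Our rounding by a common random threshold follows Teo and Sethuraman (1998). Their analysis needs exact complementary slackness (Roth, Rothblum and Vande Vate, 1993), which we replace by a quadratic inequality. That inequality is a fractional form of the nonexpansiveness of stable matching networks (Feder, 1992). The link between stable matchings and comparators is due to Subramanian (1994).

Our lower bound follows the long-code framework of Khot et al. (2007). It uses the invariance principle of Mossel, O'Donnell and Oleszkiewicz (2010) and the subadditivity of Gaussian rotation sensitivity from Kindler and O'Donnell (2012). Levels of increasing bias appear in the lower bound of Guruswami and Zhou (2012) for almost satisfiable Horn formulas.

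## 3 Preliminaries

### 3.1 The Matching Model and Institutional Objectives

A market has students $S$, institutions $I$ with capacities $q_i$, and acceptable pairs $E\subseteq S\times I$, also called edges. Every agent has at least one edge and ranks its acceptable partners strictly. Institution $i$ has applicant set $A_i$ of size $n_i$, so $\sum_i n_i=|E|$.

An *assignment* $M\subseteq E$ gives each student at most one institution. The set $M(i)\subseteq A_i$ is the *cohort* of $i$. An assignment is a *matching* if $|M(i)|\le q_i$ for all $i$. An edge $(s,i)$ *blocks* a matching if $s$ prefers $i$ to her outcome, and $i$ has an empty seat or holds a student ranked below $s$. A matching with no blocking pair is *stable*.

**Definition 1 (Lipschitz objectives).** An objective is a sum $g(M)=\sum_i g_i(M(i))$ of functions $g_i:2^{A_i}\to\mathbb Q$ that can be evaluated in polynomial time. It is *$L$-Lipschitz*, for $L>0$, if $|g_i(T)-g_i(T')|\le L|T\triangle T'|$ for all $i$ and all $T,T'\subseteq A_i$.

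The three examples of Csáji and Sun are all Lipschitz. Under one-to-all counting, a student counts toward each of her categories, and the total violation of lower and upper quotas is $L$-Lipschitz if each student has at most $L$ categories. Under one-to-one counting, it is $1$-Lipschitz. The number of families placed together, taken with a negative sign, is also $1$-Lipschitz.

### 3.2 Instability and Cutoffs

**Definition 2 (Instability).** A *deletion* removes either an empty seat, or a student together with her seat if she has one. The *instability* $\operatorname{inst}(M)$ of a matching is the least number of deletions that make it stable. We write $\mathrm{OPT}(B)=\min\{g(M):\operatorname{inst}(M)\le B\}$.

Equivalently, form a graph that joins each student to every empty seat and every student whose place she can claim through a blocking pair. Then $\operatorname{inst}(M)$ is the vertex cover number of this graph. It is zero exactly for stable matchings, and it is at most the number of students in blocking pairs. We may therefore assume $B\le|E|$.

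A *cutoff* of $i$ is a number $c\in\{0,\dots,n_i\}$. It makes the set $Y_i(c)$ of the $c$ best applicants *eligible*, and $i$ is *open* if $c=n_i$. Under a cutoff vector $p$, an applicant *reaches* $i$ if she is not eligible at any institution that she prefers to $i$. The assignment $D_p$ sends each student to her favorite institution among those where she is eligible, if there is one. It may exceed capacities. Define
$$\operatorname{err}_i(c,t)=\begin{cases}(t-q_i)^+&\text{if }c=n_i,\\ |t-q_i|&\text{if }c<n_i,\end{cases}\qquad \operatorname{err}(p)=\sum_i\operatorname{err}_i\big(p_i,|D_p(i)|\big).$$
Let $M_p$ be the matching obtained from $D_p$ by dropping the lowest-ranked excess students of every overfull institution.

**Lemma 1.**

(a) An assignment that is a stable matching for capacities $q'$ equals $D_p$ for some $p$ with $\operatorname{err}(p)\le\|q-q'\|_1$. Conversely, every $D_p$ is stable for some capacities $q'$ with $\|q-q'\|_1=\operatorname{err}(p)$.

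(b) For every matching $M$ there is a $p$ with $\operatorname{err}(p)\le2\operatorname{inst}(M)$ and $|M\triangle D_p|\le2\operatorname{inst}(M)$.

(c) For every $p$, we have $\operatorname{inst}(M_p)\le\operatorname{err}(p)$ and $|M_p\triangle D_p|\le\operatorname{err}(p)$.

*Proof.* (a) Let $M$ be stable for $q'$. Make $i$ open if $|M(i)|<q'_i$. Otherwise let $p_i$ be the rank of the worst student in $M(i)$, or $0$ if there is none. Stability gives $D_p=M$, and the error at $i$ is at most $|q_i-q'_i|$.

Conversely, put $q_i'=\max\{q_i,|D_p(i)|\}$ for open $i$ and $q_i'=|D_p(i)|$ otherwise. A student who prefers $i$ to her outcome is not eligible at $i$. Hence $i$ is not open, and it is filled with better students.

(b) Take an optimal set of deletions, consisting of a set $X$ of students and $w_i$ empty seats at each $i$. Define $p$ from the remaining stable matching as in (a), using ranks in the original lists. Then $D_p$ and $M$ agree on all students outside $X$. The error at $i$ is at most $|D_p(i)\cap X|+|M(i)\cap X|+w_i$. Summing over $i$ gives the claim.

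(c) Delete the dropped students and the empty seats of institutions that are not open. These are $\operatorname{err}(p)$ deletions, and the argument in (a) shows that what remains is stable. The two assignments differ only in the edges of dropped students. ∎

### 3.3 A Linear Relaxation

A *local solution* $z$ specifies, for each institution $i$, a probability distribution $\lambda_i$ on its cutoffs and a vector $x_i^c\in[0,1]^{A_i}$ for each cutoff $c$. We think of $x^c_{i,s}$ as the probability that $s$ reaches $i$, given that the cutoff is $c$.

Split $x_i^c=m_i^c+r_i^c$ into an admitted part $m_i^c$, supported on $Y_i(c)$, and a rejected part $r_i^c$, supported on $A_i\setminus Y_i(c)$. For $e=(s,i)$, let $\bar x_e,\bar m_e,\bar r_e$ be the averages of the $s$-coordinates under $\lambda_i$. We require
$$\bar x_e=1\ \text{ if $e$ is first on its student's list},\qquad \bar x_{e'}=\bar r_e\ \text{ if $e'$ directly follows $e$ on that list}.\tag{1}$$
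Let $P(\beta)$ be the set of local solutions that also satisfy
$$\sum_i\sum_c\lambda_i(c)\,\operatorname{err}_i\big(c,\|m_i^c\|_1\big)\le\beta.\tag{2}$$

In the variables $\lambda_i(c)$ and $\lambda_i(c)x^c_{i,s}$, the conditions (1) are linear, and each term of (2) is a maximum of two linear functions. Thus $P(\beta)$ is convex and is described by a linear program of polynomial size. Every $p$ with $\operatorname{err}(p)\le\beta$ gives a point of $P(\beta)$ in which $\lambda_i(p_i)=1$ and $m_i^{p_i}=\mathbf 1_{D_p(i)}$. In particular, $P(\beta)$ is nonempty.

## 4 The Cohorts of Almost Stable Matchings

An institution can receive exponentially many different cohorts in almost stable matchings. The next theorem shows that a short list approximates them.

**Theorem 1.** For every market and every integer $1\le B\le|E|$, one can compute in polynomial time a list $\mathcal C_i$ of at most $\lceil\sqrt{2|E|/B}\rceil$ subsets of $A_i$ for each institution $i$, such that every matching $M$ with $\operatorname{inst}(M)\le B$ satisfies
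$$\sum_{i\in I}\ \min_{C\in\mathcal C_i}|M(i)\triangle C|\le31\sqrt{B|E|}.$$

The proof has two parts. Lemma 2 shows that two local solutions have similar cohorts wherever they have similar cutoffs. Lemma 3 finds a single local solution whose cutoffs are spread widely enough to serve as a reference for all others.

### 4.1 Robust Comparability

For $a,b\in[0,1]$ write $a\oplus b=a(1-b)+b(1-a)$. This expression is affine in each argument.

**Lemma 2.** Let $z,z'\in P(\beta)$. There are numbers $K_i(c,c')\ge0$ with
$$\sum_i\sum_{c,c'}\lambda_i(c)\lambda_i'(c')K_i(c,c')\le2\beta\tag{3}$$
and the following properties. Write $x,m,r$ for the vectors of $z$ at $(i,c)$, and $x',m',r'$ for those of $z'$ at $(i,c')$. Then

(i) $\sum_{s\in Y_i(c)}x_s(1-x_s')\le K_i(c,c')$ whenever $c\ge c'$;

(ii) $\sum_{s\in A_i}m_s\oplus m_s'\le K_i(c,c')+2|c-c'|$.

*Proof.* Define
$$\kappa_i(c,c')=\sum_{s\in A_i}\big(x_s\oplus x'_s-r_s\oplus r'_s\big),\qquad K_i(c,c')=\kappa_i(c,c')+\operatorname{err}_i(c,\|m\|_1)+\operatorname{err}_i(c',\|m'\|_1).$$
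Since $\oplus$ is affine in each argument,
$$\sum_i\sum_{c,c'}\lambda_i(c)\lambda'_i(c')\kappa_i(c,c')=\sum_{e\in E}\big(\bar x_e\oplus\bar x_e'-\bar r_e\oplus\bar r_e'\big).$$
By (1), the right side telescopes along each student's list. What remains for a student is $1\oplus1-\bar r_e\oplus\bar r'_e\le0$, where $e$ is her last edge. Together with (2), this proves (3).

The definition of $K_i$ is symmetric in the two solutions, so we may assume $c\ge c'$. Put $Y=Y_i(c)\supseteq Y'=Y_i(c')$. A student contributes $x_s\oplus x_s'$ to $\kappa_i$ if she is in $Y'$, contributes $x_s-2x_sx_s'$ if she is in $Y\setminus Y'$, and contributes $0$ otherwise. Hence
$$\kappa_i(c,c')=\|m\|_1+\|m'\|_1-2\sum_{s\in Y}x_sx_s'=2\sum_{s\in Y}x_s(1-x'_s)+\|m'\|_1-\|m\|_1.\tag{4}$$
We also have $\sum_s m_s\oplus m_s'=\|m\|_1+\|m'\|_1-2\sum_{s\in Y'}x_sx_s'$. This exceeds $\kappa_i$ by at most $2|Y\setminus Y'|$, which proves (ii).

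If $c=c'$, then $K_i\ge\kappa_i=\sum_{s\in Y}x_s\oplus x_s'\ge\sum_{s\in Y}x_s(1-x_s')$. If $c>c'$, then $c'<n_i$, and so
$$\|m'\|_1\ge q_i-\operatorname{err}_i(c',\|m'\|_1),\qquad\|m\|_1\le q_i+\operatorname{err}_i(c,\|m\|_1).$$
Now (4) gives $K_i\ge2\sum_{s\in Y}x_s(1-x'_s)$. In both cases we obtain (i) and $K_i\ge0$. ∎

For $\beta=0$ and two stable matchings, part (ii) recovers the fact that equal cutoffs give equal cohorts.

### 4.2 Proof of Theorem 1

**Lemma 3.** Let $\beta\ge1$ be an integer and $h=\lceil2\sqrt{|E|/\beta}\rceil$. One can compute in polynomial time sets $C_i(c)\subseteq A_i$, taking at most $h$ distinct values for each $i$, such that every $z\in P(\beta)$ satisfies
$$\sum_i\sum_c\lambda_i(c)\,\big\|m_i^c-\mathbf 1_{C_i(c)}\big\|_1\le20\sqrt{\beta|E|}.$$

*Proof.* **The reference solution.** Pad the cutoffs $0,\dots,n_i$ with points of probability zero, so that their number is a power of two and at most $2n_i$. The *dyadic intervals* of $i$ are obtained by repeatedly halving this range, down to single points. Choose $z^\circ\in P(\beta)$ maximizing
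$$\Psi(z)=\sum_i\ \sum_{W\text{ dyadic}}|W|\cdot\min\{\lambda_i(W),1/h\}.$$
This is a linear program of polynomial size. Call $W$ *heavy* if $\lambda_i^\circ(W)\ge1/h$, and *light* otherwise. The whole range is heavy. The minimal heavy intervals of $i$ are disjoint, so there are at most $h$ of them.

For a minimal heavy interval $U$, define
$$v^U=\sum_{c'\in U}\frac{\lambda_i^\circ(c')}{\lambda_i^\circ(U)}\,(m^\circ)_i^{c'},\qquad C^U=\{s\in A_i: v^U_s>1/2\}.$$
For a cutoff $c$, let $W_i(c)$ be the smallest heavy interval containing $c$. Choose a minimal heavy interval $U\subseteq W_i(c)$ and put $C_i(c)=C^U$.

**The intervals $W_i(c)$ are short on average.** Fix $z\in P(\beta)$. The right derivative of $\Psi$ at $z^\circ$ along the segment toward $z$ is nonpositive. A light interval contributes $|W|(\lambda_i(W)-\lambda^\circ_i(W))$ to this derivative. An interval with $\lambda_i^\circ(W)=1/h$ contributes at least $-|W|\lambda_i^\circ(W)$, and all others contribute zero. Therefore
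$$\sum_i\sum_{W\text{ light}}|W|\lambda_i(W)\le\sum_i\sum_{W:\ \lambda^\circ_i(W)\le1/h}|W|\lambda^\circ_i(W).\tag{5}$$

Let $W_0$ be a maximal dyadic interval with $\lambda_i^\circ(W_0)\le1/h$. The dyadic intervals inside it contribute at most $\lambda_i^\circ(W_0)(|W_0|+|W_0|/2+\cdots)\le2|W_0|/h$ to the right side. The intervals $W_0$ of institution $i$ are disjoint and have total length at most $2n_i$. So the right side of (5) is at most $4|E|/h$.

The light intervals containing $c$ have lengths $1,2,4,\dots,|W_i(c)|/2$, which sum to $|W_i(c)|-1$. Hence (5) gives
$$\sum_i\sum_c\lambda_i(c)\big(|W_i(c)|-1\big)\le4|E|/h.\tag{6}$$

**Comparison with the reference.** For $a,v\in[0,1]$, we have $a\oplus v\ge a/2$ if $v\le1/2$, and $a\oplus v\ge(1-a)/2$ if $v>1/2$. Apply Lemma 2 to $z$ and $z^\circ$, and let $U$ be the interval chosen for $c$. Then
$$\big\|m_i^c-\mathbf 1_{C^U}\big\|_1\le2\sum_{s}m^c_{i,s}\oplus v^U_s\le2\sum_{c'\in U}\frac{\lambda_i^\circ(c')}{\lambda_i^\circ(U)}\big(K_i(c,c')+2|c-c'|\big).$$
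Since $U$ is heavy, $K_i\ge0$, and $U\cup\{c\}\subseteq W_i(c)$, this is at most
$$2h\sum_{c'}\lambda^\circ_i(c')K_i(c,c')+4\big(|W_i(c)|-1\big).$$
Averaging over $c$ and summing over $i$, we obtain from (3) and (6) the bound
$$4h\beta+16|E|/h\le16\sqrt{\beta|E|}+4\beta.$$
This proves the lemma for $\beta\le|E|$. For $\beta>|E|$ the lemma is immediate, since its left side is at most $|E|$. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $\beta=2B$, and let $\mathcal C_i$ consist of the sets $C_i(c)$. Given $M$, take $p$ from Lemma 1(b). It defines a point of $P(2B)$, so
$$\sum_i|M(i)\triangle C_i(p_i)|\le2B+20\sqrt{2B|E|}\le31\sqrt{B|E|}.\qquad∎$$

## 5 The General Algorithm

By Lemma 3, a Lipschitz objective is close to a sum of functions of single cutoffs. Such a sum is linear on $P(\beta)$. It remains to round a local solution to cutoff vectors while preserving the distribution of each cutoff.

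### 5.1 The Algorithm

The input is a market, an objective $g$, and an integer $\beta\ge1$.

**Step 1: Compute the reference cohorts.** Compute the sets $C_i(c)$ of Lemma 3 and evaluate $g_i$ on them.

**Step 2: Solve the linearized problem.** Find $z\in P(\beta)$ minimizing
$$\sum_i\sum_c\lambda_i(c)\,g_i\big(C_i(c)\big).$$

**Step 3: Round with a common threshold.** For $\theta\in(0,1]$, let $p_i(\theta)$ be the largest $c$ with $\lambda_i(\{c,\dots,n_i\})\ge\theta$. Output the distribution of $p(\theta)$ for uniformly random $\theta$.

Each $p_i(\theta)$ is nonincreasing in $\theta$, has distribution $\lambda_i$, and changes at most $n_i$ times. The output is therefore a lottery over at most $|E|+1$ cutoff vectors, and it can be listed explicitly in polynomial time.

### 5.2 Correctness of the Algorithm

A local solution need not come from any joint distribution of cutoffs. We show that the common threshold nevertheless reproduces its cohorts approximately.

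**Lemma 4.** For every $z\in P(\beta)$, the rounding in Step 3 satisfies
$$\mathbb E_\theta\sum_i\big\|\mathbf 1_{D_{p(\theta)}(i)}-m_i^{p_i(\theta)}\big\|_1\le4\sqrt{\beta|E|}.$$

*Proof.* For $e=(s,i)$, let $t_e$ be the probability under $\lambda_i$ that $s$ is eligible. Then $s$ is eligible at $i$ under $p(\theta)$ exactly when $\theta\le t_e$. Put $f_e(\theta)=x^{p_i(\theta)}_{i,s}$, so that $\bar m_e=\int_0^{t_e}f_e$ and $\bar r_e=\int_{t_e}^1f_e$. Let $G_e=\{\theta:e\in D_{p(\theta)}\}$. The quantity to be bounded is
$$\sum_e\int_0^1\big|\mathbf 1_{G_e}-f_e\mathbf 1_{(0,t_e]}\big|.$$

Define
$$\Phi_e=\int_0^{t_e}\!\!\int_\theta^1f_e(\theta)\big(1-f_e(\theta')\big)\,d\theta'\,d\theta.$$
If $\theta<\theta'$, then $p_i(\theta)\ge p_i(\theta')$. Lemma 2(i) with $z'=z$ therefore gives $\sum_e\Phi_e\le2\beta$.

We compare both $f_e\mathbf 1_{(0,t_e]}$ and $G_e$ with the interval $J_e=(t_e-\bar m_e,\,t_e]$. Put
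$$u_e=\int_0^{t_e-\bar m_e}f_e=\int_{J_e}(1-f_e),\qquad w_e=\int_{t_e}^1(1-f_e)=1-t_e-\bar r_e.$$
The two expressions for $u_e$ agree because $J_e$ has length $\int_0^{t_e}f_e$. In $\Phi_e$, the region $\theta\le t_e-\bar m_e$, $\theta'\in J_e$ contributes $u_e^2$, and the region $\theta'>t_e$ contributes $\bar m_ew_e$. Thus
$$u_e^2+\bar m_ew_e\le\Phi_e,\qquad\int_0^1\big|\mathbf 1_{J_e}-f_e\mathbf 1_{(0,t_e]}\big|=2u_e.\tag{7}$$

Now fix a student, and consider the intervals $J_e'=(1-\bar x_e,\,1-\bar r_e]$ of her edges. The interval $J'_e$ is $J_e$ shifted to the right by $w_e\ge0$. By (1), these intervals partition $(0,\sum_e\bar m_e]$ in the order of her list. Each $t_e$ is at most the right endpoint of $J_e'$.

If $\theta\in J_e\cap J'_e$, then $\theta\le t_e$, while $\theta>t_{e'}$ for every earlier edge $e'$. Hence $\theta\in G_e$, and so
$$|G_e\cap J_e|\ge\bar m_e-\min\{\bar m_e,w_e\},$$
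where $|\cdot|$ denotes length. Her sets $G_e$ are disjoint and lie in $(0,\max_et_e]$, so $\sum_e|G_e|\le\sum_e\bar m_e$. Summing over her edges gives
$$\sum_e|G_e\triangle J_e|\le2\sum_e\min\{\bar m_e,w_e\}\le2\sum_e\sqrt{\bar m_ew_e}.$$
Finally, sum over students and use (7) and the Cauchy–Schwarz inequality. The total is at most
$$2\sum_{e\in E}\big(u_e+\sqrt{\bar m_ew_e}\big)\le2\sqrt2\sum_{e\in E}\sqrt{\Phi_e}\le4\sqrt{\beta|E|}.\qquad∎$$

**Theorem 2.** Let $g$ be $L$-Lipschitz and let $\beta\ge1$ be an integer. The algorithm computes in polynomial time a lottery over cutoff vectors $p$ with
$$\mathbb E\operatorname{err}(p)\le\beta+4\sqrt{\beta|E|},\qquad\mathbb E\,g(D_p)\le\min_{p^*:\ \operatorname{err}(p^*)\le\beta}g(D_{p^*})+44L\sqrt{\beta|E|}.$$

*Proof.* The first bound follows from (2) and Lemma 4, because $\operatorname{err}_i(c,\cdot)$ is $1$-Lipschitz.

Let $p^*$ attain the minimum. It gives a point of $P(\beta)$, so by Lemma 3 the optimal value in Step 2 is at most
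$$\sum_ig_i(C_i(p_i^*))\le g(D_{p^*})+20L\sqrt{\beta|E|}.$$
That optimal value equals $\mathbb E\sum_ig_i(C_i(p_i))$, since $p_i$ has distribution $\lambda_i$. Lemmas 3 and 4 give $\mathbb E\sum_i|D_p(i)\triangle C_i(p_i)|\le24\sqrt{\beta|E|}$. The second bound follows from the Lipschitz property. ∎

By Lemma 1(a), Theorem 2 is a guarantee for capacity planning. Its benchmark is the best stable matching over all ways of adding and removing at most $\beta$ seats. Each of its outcomes is exactly stable after $\operatorname{err}(p)$ seats are added or removed. Our main theorem keeps the capacities fixed.

**Theorem 3.** Let $g$ be $L$-Lipschitz and let $1\le B\le|E|$ be an integer. One can compute in deterministic polynomial time a lottery over at most $|E|+1$ matchings $M$ with
$$\mathbb E\operatorname{inst}(M)\le8\sqrt{B|E|},\qquad\mathbb E\,g(M)\le\mathrm{OPT}(B)+72L\sqrt{B|E|}.$$

*Proof.* Apply Theorem 2 with $\beta=2B$, and replace each $p$ by $M_p$. By Lemma 1(c),
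$$\mathbb E\operatorname{inst}(M_p)\le\mathbb E\operatorname{err}(p)\le2B+4\sqrt{2B|E|}\le8\sqrt{B|E|}.$$
By Lemma 1(b), the minimum in Theorem 2 is at most $\mathrm{OPT}(B)+2LB$. Lemma 1(c) also gives $g(M_p)\le g(D_p)+L\operatorname{err}(p)$. Therefore
$$\mathbb E\,g(M_p)\le\mathrm{OPT}(B)+4LB+48L\sqrt{2B|E|}\le\mathrm{OPT}(B)+72L\sqrt{B|E|}.\qquad∎$$

### 5.3 Additional Properties

**Corollary 1.** Under the assumptions of Theorem 3, each of the following can be found in polynomial time.

(a) A matching $M$ with $g(M)+L\operatorname{inst}(M)\le\mathrm{OPT}(B)+80L\sqrt{B|E|}$.

(b) If $g\ge0$ and $0<\gamma\le1$, a matching $M$ with
$$g(M)\le(1+\gamma)\big(\mathrm{OPT}(B)+72L\sqrt{B|E|}\big),\qquad\operatorname{inst}(M)\le16\sqrt{B|E|}/\gamma.$$

*Proof.* For (a), take the outcome that minimizes $g(M_p)+L\operatorname{err}(p)$.

For (b), Markov's inequality shows that the outcomes with $\operatorname{err}(p)\le16\sqrt{B|E|}/\gamma$ have total probability at least $1-\gamma/2\ge1/(1+\gamma)$. Since $g\ge0$, the cheapest of them costs at most $(1+\gamma)\,\mathbb E\,g(M_p)$. ∎

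For example, suppose that students have boundedly many categories and that all quotas can be met with $B$ blocking pairs. Then we find one matching whose total violation and instability are both $O(\sqrt{B|E|})$.

**Remark 1.** Every blocking pair of $M_p$ contains a dropped student, or an institution that is not open and has an empty seat. In particular, at most $\operatorname{err}(p)$ students have justified envy. If all lists on both sides have length at most $d$, then $M_p$ has at most $d\cdot\operatorname{err}(p)$ blocking pairs.

## 6 The Square Root Is Necessary

A *unique game* is a bipartite multigraph with sides $U$ and $V$, together with a permutation $\pi_e$ of $[R]$ for each edge $e=(u,v)$. We assume that there are no isolated vertices and that all vertices of $U$ have the same degree. A labeling of the vertices by $[R]$ satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that a labeling can satisfy.

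The Unique Games Conjecture states that for every $\xi>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\xi$ from value at most $\xi$ (Khot, 2002; see Khot and Regev, 2008, for regularity). A recent preprint gives a proof of the conjecture (OpenAI, 2026). We keep it as an explicit hypothesis.

**Theorem 4.** Assume the Unique Games Conjecture, and fix $0<\varepsilon\le1/10$. Consider markets with two overlapping categories in which each student lists at most three institutions. Let $g$ be the total violation of lower quotas under one-to-all counting. It is NP-hard to distinguish the following cases.

- **Yes:** some matching has $g(M)=0$ and at most $\varepsilon|E|$ blocking pairs.
- **No:** every matching has $g(M)+\operatorname{inst}(M)>10^{-5}\sqrt\varepsilon\,|E|$.

This objective is $2$-Lipschitz. Instability is a vertex cover number, so it can be estimated within a factor of two. Hence, under the conjecture and unless $\mathrm P=\mathrm{NP}$, the two errors in Theorem 3 cannot both be reduced to $c\sqrt{B|E|}$ for a sufficiently small absolute constant $c$.

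The proof passes through systems of comparators. Lemma 5 turns such a system into a market, and Lemma 7 shows that the systems are hard to satisfy approximately. Apart from the definitions of Section 3, the notation in this section is independent of the earlier sections.

### 6.1 From Comparators to Markets

A *comparator system* has Boolean variables, some of them *pinned* to $0$ or $1$, and a list of $N$ *gates* $(X,Y;Z,W)$. A *valuation* gives each variable a value and respects the pins. It satisfies a gate if $Z=X\wedge Y$ and $W=X\vee Y$. We call $X,Y$ the inputs of the gate and $Z,W$ its outputs. The system is *balanced* if every variable $X$ has the same positive even number $d_X$ of occurrences as an input and as an output.

**Lemma 5.** From a balanced system with $N$ gates, one can construct in polynomial time a market of the kind in Theorem 4, with $|E|=9N$, such that:

(a) if some valuation violates $F$ gates, then some matching has $g(M)=0$ and at most $9F$ blocking pairs;

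(b) for every matching $M$, some valuation violates at most $14\,(g(M)+\operatorname{inst}(M))$ gates.

*Proof.* Each variable $X$ becomes an institution of capacity $d_X$. Each gate $(X,Y;Z,W)$ has two institutions $i,i'$ of its own, with one seat each, and four students:
$$s_1:\ X\succ i,\qquad s_2:\ Y\succ i\succ i',\qquad s_3:\ i'\succ Z,\qquad s_4:\ i\succ W.$$
The priorities are $s_1\succ s_2\succ s_4$ at $i$, and $s_2\succ s_3$ at $i'$.

A variable institution with $d=d_X$ thus has $d$ *leaving* students, who rank it first, and $d$ *entering* students, who rank it last. It ranks all entering students above all leaving students, and otherwise arbitrarily. Each student lists exactly one variable institution, which determines her categories as follows.

- If $X$ is not pinned, the lower-ranked half of its leaving students are in both categories. Half of its entering students are in category 1 only, and the other half are in category 2 only. Both lower quotas at $X$ are $d/2$.
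- If $X$ is pinned to $0$, its leaving students are in category 1, whose lower quota at $X$ is $d$.
- If $X$ is pinned to $1$, its entering students are in category 1, whose lower quota at $X$ is $d$.

There are no other memberships or quotas.

(a) Let $\sigma$ be a valuation. Give $X$ its leaving students if $\sigma(X)=0$, and its entering students if $\sigma(X)=1$. All quotas are then met. In each gate, give $i$ its best applicant who is still unassigned, if there is one, and then do the same for $i'$.

Institution $i$ now holds $s_1$ or $s_2$ exactly when $\sigma(X)\vee\sigma(Y)=1$. Institution $i'$ holds $s_2$ exactly when $\sigma(X)\wedge\sigma(Y)=1$. So in a satisfied gate, every institution that a student prefers to her own is filled with better students. Only the nine edges of each violated gate can block.

(b) Let $p$ be a cutoff vector. An input occurrence *carries* $1$ if its leaving student is ineligible at the variable institution. An output occurrence carries $1$ if its entering student reaches the variable institution. All other occurrences carry $0$.

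Fix a variable $X$, and let $g_X$ and $\operatorname{err}_X$ be its cost and error under $D_p$. Let $\rho$ and $t$ count its input and output occurrences that carry $1$, and let $t'$ count its admitted entering students. Then $|D_p(X)|=d-\rho+t'$, and $X$ is open only if $\rho=0$. Hence $\operatorname{err}_X=|t'-\rho|$. If $\rho<d$, all entering students are eligible and $t=t'$. If $\rho=d$, then $t'\le t\le\rho$. In both cases $|t-\rho|\le\operatorname{err}_X$.

Define $\sigma(X)$ to be the pinned value if there is one. Otherwise let $\sigma(X)=1$ exactly when $\rho>d/2$. We claim that
$$|\rho-d\sigma(X)|\le g_X+\operatorname{err}_X.\tag{8}$$
If $X$ is pinned to $0$, then $g_X=\rho$. If it is pinned to $1$, then $g_X=d-t'$. Both cases give (8). If $X$ is not pinned, its leaving students supply $(d/2-\rho)^+$ members of each category. Therefore
$$g_X\ge2\min\{\rho,d/2\}-t'\ge\min\{\rho,d-\rho\}-\operatorname{err}_X,$$
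which again gives (8).

It follows that the number of occurrences of $X$ that do not carry $\sigma(X)$ is
$$|\rho-d\sigma(X)|+|t-d\sigma(X)|\le2g_X+3\operatorname{err}_X.$$

Consider a gate whose institutions $i,i'$ both have zero error. Student $s_4$ always reaches $i$, and $s_3$ always reaches $i'$. So each of these institutions admits exactly one student, namely the best one who reaches it. The two output occurrences then carry the conjunction and the disjunction of the values carried by the inputs.

Thus every gate violated by $\sigma$ has an institution with positive error or an occurrence that disagrees with $\sigma$. There are at most $2g(D_p)+3\operatorname{err}(p)$ such gates. For the vector $p$ of Lemma 1(b), we have $\operatorname{err}(p)\le2\operatorname{inst}(M)$ and $g(D_p)\le g(M)+4\operatorname{inst}(M)$. This proves (b). ∎

### 6.2 A Noise Inequality

An *$\alpha$-biased* subset of $[R]$ contains each element independently with probability $\alpha$. Let $F:2^{[R]}\to[0,1]$ have Fourier coefficients $\hat F(J)$ in the orthonormal product basis for this distribution. Its degree-$t$ influences are
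$$\operatorname{Inf}^{\le t}_j(F)=\sum_{J\ni j,\ |J|\le t}\hat F(J)^2.$$
Each is at most $1$ and is convex in $F$, and their sum is at most $t$. For $\delta\in[0,1]$ define
$$\mathrm{NS}(\delta)=\mathbb EF-\sum_J\hat F(J)^2(1-\delta)^{|J|}.$$
This equals $\mathbb E[F(T)(1-F(T'))]$ when $T,T'$ are $\alpha$-biased and their membership indicators have correlation $1-\delta$, independently for each element. The function $\mathrm{NS}$ is nonnegative, nondecreasing and concave.

We use the following form of the invariance principle.

**Theorem 5 (Mossel, O'Donnell and Oleszkiewicz, 2010, Section 3).** For all $\alpha,\eta\in(0,1)$ and $\zeta'>0$ there are $t$ and $\tau>0$, independent of $R$, with the following property. Let $F:2^{[R]}\to[0,1]$ have all degree-$t$ influences at most $\tau$ under the $\alpha$-biased distribution. For a standard Gaussian vector $G$, put
$$Q(G)=\sum_J(1-\eta)^{|J|}\hat F(J)\prod_{j\in J}G_j,$$
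and let $\tilde Q$ be the truncation of $Q$ to $[0,1]$. Then $\|Q-\tilde Q\|_2\le\zeta'$.

**Lemma 6.** For all $\alpha\in(0,1)$, $\delta\in(0,1/2]$ and $\zeta>0$ there are $t$ and $\tau>0$, independent of $R$, such that every $F:2^{[R]}\to[0,1]$ with all degree-$t$ influences at most $\tau$ satisfies
$$\mathrm{NS}(\delta)\le2\,\mathrm{NS}(\delta/3)+\zeta.$$

*Proof.* Apply Theorem 5 with $\eta=\delta/60$ and $\zeta'=\zeta/6$. For standard Gaussian vectors $G,G'$ with correlation $\rho\in[0,1]$, let $H(\rho)=\mathbb E[\tilde Q(G)(1-\tilde Q(G'))]$. The same expectation with $Q$ in place of $\tilde Q$ equals $\mathrm{NS}(1-(1-\eta)^2\rho)$. Since $\|1-Q\|_2\le1$ and $\|\tilde Q\|_2\le1$, the two differ by at most $2\zeta'$.

We now use the argument of Kindler and O'Donnell. For $a,b,c\in[0,1]$ we have $a(1-c)\le a(1-b)+b(1-c)$. Apply this to the values of $\tilde Q$ at $\cos(j\omega)G+\sin(j\omega)G''$ for $j=0,1,2$, where $G''$ is an independent copy of $G$. Taking expectations gives $H(\cos2\omega)\le2H(\cos\omega)$.

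Choose $\omega$ with $\cos\omega=1-3\delta/10$. Then $0\le\cos2\omega\le1-\delta$ and $(1-\eta)^2\cos\omega\ge1-\delta/3$. By monotonicity of $\mathrm{NS}$,
$$\mathrm{NS}(\delta)\le H(\cos2\omega)+2\zeta'\le2H(\cos\omega)+2\zeta'\le2\,\mathrm{NS}(\delta/3)+6\zeta'.\qquad∎$$

### 6.3 Proof of Theorem 4

**Lemma 7.** For every integer $k\ge10$ there is a $\xi>0$ such that, for each fixed $R$, a unique game can be transformed in polynomial time into a balanced system with $N$ gates and the following properties.

(a) If the value is at least $1-\xi$, some valuation violates at most $10N/k^2$ gates.

(b) If the value is at most $\xi$, every valuation violates more than $N/(200k)$ gates.

*Proof.* **Parameters.** For $2\le\ell\le k-2$ put $\delta_\ell=k/(2\ell(k-\ell))\le1/2$, and let $\zeta=1/(24k)$. Choose $t$ and $\tau$ so that Lemma 6 holds for all triples $(\ell/k,\delta_\ell,\zeta)$. Choose $\xi<\min\{1/(4k^2),\ \tau^2/(8kt)\}$.

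**Construction.** The variables are the triples $(v,\ell,T)$ with $v\in V$, *level* $\ell\in\{1,\dots,k-1\}$, and $T\subseteq[R]$. Level $1$ is pinned to $0$, and level $k-1$ is pinned to $1$.

There is one gate for each choice of a vertex $u\in U$, four edges $e_1,\dots,e_4$ at $u$ (repetitions allowed), a level $\ell$, and a map $\varphi:[R]\to[k]$. Let $v_1,\dots,v_4$ be the other endpoints of these edges and $\pi_1,\dots,\pi_4$ their permutations. Put
$$x=\{j:\varphi(j)\le\ell\},\qquad y=\{j:\varphi(j)\le\ell-1\text{ or }\varphi(j)=\ell+1\}.$$
The inputs of the gate are $(v_1,\ell,\pi_1x)$ and $(v_2,\ell,\pi_2y)$. Its outputs are
$$Z=(v_3,\ell-1,\pi_3(x\cap y)),\qquad W=(v_4,\ell+1,\pi_4(x\cup y)).$$
For $\ell=1$ we use $Z=(v_3,1,\pi_3x)$ instead, and for $\ell=k-1$ we use $W=(v_4,k-1,\pi_4x)$ instead.

The variables of level $\ell$ fill the two input positions of the gates of level $\ell$. They also fill exactly two output positions, one from each adjacent level, where the replaced output stands in for a missing level. In each of these four positions, a random gate of the relevant level contains $(v,\ell,T)$ with $v$ the endpoint of a uniformly random edge and $T$ an independent $\ell/k$-biased set. All levels have equally many gates, so the system is balanced.

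**(a)** Take a labeling that satisfies a $1-\xi$ fraction of the edges. Give an unpinned variable $(v,\ell,T)$ the value $1$ exactly when $T$ contains the label of $v$. In a random gate, all four edges are satisfied with probability at least $1-4\xi$. Suppose they are, and let $j$ be the label of $u$.

A gate of level $3,\dots,k-3$ is then satisfied. A gate of level $1$ or $2$ is satisfied unless $\varphi(j)\le2$. A gate of level $k-2$ or $k-1$ is satisfied unless $\varphi(j)\ge k-1$. The violated fraction is therefore at most $4\xi+8/(k(k-1))\le10/k^2$.

**(b)** Suppose that a valuation violates at most $N/(200k)$ gates, and write $f_{v,\ell}(T)$ for the value of $(v,\ell,T)$. For $u\in U$, let $\nu_\ell$ be the violated fraction of the gates with vertex $u$ and level $\ell$. The average over $u$ of $\sum_\ell\nu_\ell$ is at most $1/200$. So at least half of the vertices $u$ are *good*, meaning that $\sum_\ell\nu_\ell\le1/100$.

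Fix a good $u$. Define $F_\ell(T)=\mathbb E_{e=(u,v)}f_{v,\ell}(\pi_eT)$, averaging over the edges at $u$. We consider $F_\ell$ under the $\ell/k$-biased distribution, with mean $\mu_\ell$ and noise function $\mathrm{NS}_\ell$. The pins give $\mu_1=0$ and $\mu_{k-1}=1$. We claim that some $F_\ell$ has a degree-$t$ influence above $\tau$. Suppose not.

Fix $2\le\ell\le k-2$ and abbreviate $\delta=\delta_\ell$. Draw a random gate with vertex $u$ and level $\ell$, and let $b_1,b_2$ be its input values. Then redraw $e_1,e_2$ and $\varphi$, conditionally on $e_3$, $e_4$, $x\cap y$ and $x\cup y$. This gives a second gate with the same distribution and the same outputs. Call its sets $x',y'$ and its input values $b_1',b_2'$.

An element lies in both $x$ and $y$ with probability $(\ell-1)/k$, so these sets have correlation $1-2\delta$. An element lies in both $x$ and $x'$ with probability $(\ell-1/2)/k$, so these sets have correlation $1-\delta$. The same holds for $(x,y')$, $(y,x')$ and $(y,y')$. Given the sets, the four input values are independent, and their means are the values of $F_\ell$ on those sets. Expanding the square gives
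$$\mathbb E\big[(b_1+b_2-b_1'-b_2')^2\big]=8\,\mathrm{NS}_\ell(\delta)-4\,\mathrm{NS}_\ell(2\delta).$$
In a satisfied gate, the inputs and the outputs have the same sum. The square therefore vanishes when both gates are satisfied, and it is always at most $4$. Hence
$$2\,\mathrm{NS}_\ell(\delta)-\mathrm{NS}_\ell(2\delta)\le2\nu_\ell.\tag{9}$$

By concavity and (9),
$$\mathrm{NS}_\ell(\delta/3)\le\mathrm{NS}_\ell(\delta)-\tfrac23\big(\mathrm{NS}_\ell(2\delta)-\mathrm{NS}_\ell(\delta)\big)\le\tfrac13\mathrm{NS}_\ell(\delta)+\tfrac43\nu_\ell.$$
Lemma 6 now yields $\mathrm{NS}_\ell(\delta)\le8\nu_\ell+3\zeta$. Since $\mathrm{NS}_\ell$ is concave and nonnegative, we obtain
$$a_\ell:=\Pr[b_1=1,\ b_2=0]=\mathrm{NS}_\ell(2\delta)\le2\,\mathrm{NS}_\ell(\delta)\le16\nu_\ell+6\zeta.$$

The disjunction of $b_1,b_2$ has mean $\mu_\ell+a_\ell$, and their conjunction has mean $\mu_\ell-a_\ell$. Comparing with the outputs gives $\mu_{\ell+1}-\mu_\ell\le a_\ell+\nu_\ell$ for $2\le\ell\le k-2$, and also $\mu_2-\mu_1\le a_2+\nu_2$. Summing,
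$$1=\mu_{k-1}-\mu_1\le2\sum_{\ell=2}^{k-2}(17\nu_\ell+6\zeta)\le\frac{34}{100}+12k\zeta<1.$$
This contradiction proves the claim.

Label each good $u$ by a coordinate $j$ with $\operatorname{Inf}_j^{\le t}(F_\ell)>\tau$ for some $\ell$. By convexity of influences, at least a $\tau/2$ fraction of the edges $e=(u,v)$ have $\operatorname{Inf}^{\le t}_{\pi_e(j)}(f_{v,\ell})\ge\tau/2$. For each $v$, at most $2kt/\tau$ coordinates have influence at least $\tau/2$ on some $f_{v,\ell}$. Label $v$ by a uniformly random one of them, if there is any, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least
$$\frac12\cdot\frac\tau2\cdot\frac{\tau}{2kt}>\xi.$$
This proves (b). ∎

*Proof of Theorem 4.* Let $k=\lceil\sqrt{10/\varepsilon}\,\rceil$, so that $10\le k\le3.5/\sqrt\varepsilon$. Apply Lemma 7 and then Lemma 5. If the game has value at least $1-\xi$, some matching has zero violation and at most $90N/k^2=10|E|/k^2\le\varepsilon|E|$ blocking pairs. If it has value at most $\xi$, every matching satisfies
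$$g(M)+\operatorname{inst}(M)>\frac{N}{2800k}=\frac{|E|}{25200k}>10^{-5}\sqrt\varepsilon\,|E|.\qquad∎$$

## 7 Conclusions

At exact stability, a cutoff determines a cohort, and this makes arbitrary institutional objectives tractable. With $B$ exceptions, cutoffs still determine cohorts up to a total error $O(\sqrt{B|E|})$. For Lipschitz objectives, this suffices to approximate the whole trade-off between stability and distributional goals by a lottery, with errors of that order in both coordinates. Under the Unique Games Conjecture, the order cannot be improved, already for lower quotas on two overlapping categories.

Two questions remain open. Our lower bound uses short student lists, and we do not know whether the dependence on $|E|$, rather than on the number of students, is necessary when lists are long. We also do not know whether a single matching with both additive guarantees of Theorem 3 can always be found efficiently, without the factor $1+\gamma$ of Corollary 1.
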